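# Sharp Limits of Uncertainty Quantification in Synthetic Controls with Non-Stationary Donors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the causal predictands of a staggered adoption design can be predicted when the donors have unit roots and are cointegrated with the treated units. For any bounded convex constraint set, donor covariance and number $J$ of donors, the minimax in-sample mean squared error is of order $\rho+h\rho^2$. Here $h$ measures the horizon, and $\rho$ is the radius at which the local entropy of the constraint set equals $T_0\rho$, with $T_0$ pre-treatment periods. The same quantity determines the length of the shortest prediction intervals, and we attain it with distribution-free, finite-sample coverage. For simplex weights, an effect averaged over $T_0$ periods can be consistently predicted if and only if $J=o(\sqrt{T_0})$. With many Gaussian donors, the minimax risk at a fixed horizon is asymptotic to $\{9\log(J/T_0^{2/3})/(4T_0)\}^{1/3}$. The canonical synthetic control exceeds it by exactly the factor $(16/9)^{1/3}$.

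## 1 Introduction

Since Abadie and Gardeazabal (2003), the synthetic control (SC) method has often been applied to trending aggregates observed for few periods relative to the number of donors. Cattaneo, Feng, Palomba and Titiunik (2022, henceforth CFPT) built prediction intervals for this situation. They model the donors as random walks cointegrated with the treated units, and they allow staggered adoption and general convex constraints. They then bound separately an in-sample error, due to the estimated weights, and an out-of-sample error.

Their guarantee for cointegrated data requires a well-conditioned donor Gram matrix and concerns coverage only. It leaves open how large the in-sample error must be, how short a valid interval can be, and whether SC weights use the data efficiently. This paper answers these questions for any number of donors.

Our first contribution is a characterization of the minimax in-sample error and the minimax interval length for an arbitrary convex constraint set. Both depend on one critical radius $\rho$. For fixed $J$, $\rho\asymp1/T_0$, which is the familiar super-consistency of cointegrating regression. With many donors the picture reverses. On the simplex, $\rho$ becomes $(\log J/T_0)^{1/3}$, which is slower than the rate $(\log J/T_0)^{1/2}$ for i.i.d. donors. The error also grows with the horizon, so that no method can learn a long-run average effect once $J$ is of order $\sqrt{T_0}$, even under exact cointegration.

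Our second contribution concerns the SC weights used in practice. We bound their post-treatment error for any convex constraint and show that they are rate optimal on the simplex. We then compute the exact asymptotic constants of the minimax risk and of the worst-case SC risk. The second is about 21% larger.

### 1.1 Related Literature

CFPT extend Cattaneo, Feng and Titiunik (2021). Other inference methods include those of Chernozhukov, Wüthrich and Zhu (2021) and Masini and Medeiros (2021), and the Gaussian time-split intervals of Spruk (2026). Liu and Xu (2026) address unit-specific trends by down-weighting low frequencies and extrapolating a smooth residual. Our level correction is a simple version of that idea and of the time weights of Arkhangelsky et al. (2021). To our knowledge, this literature has no minimax theory for unit-root donors.

Mei and Shi (2024) and Chen et al. (2026) give upper bounds for penalized regression with many integrated regressors under sparsity. We borrow from the former the use of leading eigenvectors to bound restricted eigenvalues. Ploberger and Phillips (2003) obtain information bounds for trending models of fixed dimension. Our bounds require neither sparsity nor fixed dimension, concern errors after the estimation period, and match.

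Local entropy characterizations go back to Le Cam (1973) and Birgé (1983). Our successive localization follows Neykov (2022), and our tests use the small-ball idea of Mendelson (2015). In that theory the critical equation is quadratic in $\rho$ and the risk is $\rho^2$; see Tsybakov (2003) for the simplex. Here both are linear in $\rho$. Our use of localized Gaussian widths follows Chatterjee (2014) and Bellec (2019). The exact constants rest on the mixture argument of Yang and Barron (1999), the identity of Guo, Shamai and Verdú (2005), and the comparison theorems of Gordon (1988) and Thrampoulidis, Oymak and Hassibi (2015). Our least favorable prior is a sparse superposition code with unequal powers, in the sense of Joseph and Barron (2014).

### 1.2 Paper Organization

Section 2 sets up the framework. Section 3 describes our interval and its properties under the L1-L2 constraint of CFPT. Section 4 states the general theorems, and Section 5 concludes. The Supplemental Appendix contains all proofs.

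## 2 Basic Framework

There are $J$ never-treated donors with outcomes $X_t\in\mathbb R^J$, and $N$ treated units with non-random adoption times $T_1\le\dots\le T_N$. Let $T_0=T_1-1$. Unit $i$ reveals its untreated outcome $Y_{it}(\infty)$ for $t<T_i$ and its treated outcome $Y_{it}(T_i)$ afterwards. Treated outcomes are unrestricted. Let $\mathcal W\subset\mathbb R^J$ be compact and convex.

**Assumption 1 (Data generating process).** $X_t=X_{t-1}+v_t$ with $X_0=0$, and $Y_{it}(\infty)=X_t'w^{[i]}+u_{it}$ with non-random $w^{[i]}\in\mathcal W$. The vectors $(u_t,v_t)$ are i.i.d. over $t$ with mean zero. Moreover $\mathbb E u_{it}^2\le\sigma^2$, $\mathbb Ev_tv_t'=\Omega\succ0$, and $\mathbb E(b'v_t)^4\le\kappa(b'\Omega b)^2$ for all $b$, where $\kappa\ge3$.

This is the model in Assumption 1 of CFPT, with moment bounds in place of sub-Gaussian tails. The errors $u_t$ and $v_t$ may be dependent. The *Gaussian submodel* has $u_t\sim\mathsf N(0,\sigma^2I)$ independent of $v_t\sim\mathsf N(0,\Omega)$.

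A causal predictand is
$$\tau=\sum_{i}\sum_{t=T_i}^{T_i+L-1}c_{it}\{Y_{it}(T_i)-Y_{it}(\infty)\},\qquad c_{it}\ge0,\quad\sum_{i,t}c_{it}=1 .$$
Define $a_i=\sum_tc_{it}$, $C_{is}=\sum_{t\ge s}c_{it}$, $h_i=\sum_{s\ge T_i}C_{is}^2$, and the *effective horizon* $h=\sum_ih_i$. The four predictands of CFPT are special cases.

**Examples TSUS and TAUS** (Unit-specific predictands). The effect on one unit $k$ periods after adoption has $h=k+1$. Its average over $L$ periods has $h=(L+1)(2L+1)/(6L)$.

**Examples TSUA and TAUA** (Unit-averaged predictands). Averaging either predictand over all treated units divides $h$ by $N$.

Let $\mu=\sum_{i,t}c_{it}X_t'w^{[i]}$ and $U=\sum_{i,t}c_{it}u_{it}$. Every prediction can be written as $\widehat\tau=\sum_{i,t}c_{it}Y_{it}(T_i)-\widehat\mu$, and then
$$\widehat\tau-\tau=\underbrace{\mu-\widehat\mu}_{\text{in-sample error}}+\underbrace{U}_{\text{out-of-sample error}}.$$

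We measure weights in the norm $\|b\|=(b'\Omega b)^{1/2}/\sigma$, with balls $\mathcal B(w,r)$, and write $D$ for the diameter of $\mathcal W$. Fix $\alpha\in(0,0.1]$ and a bound $\bar C$ on $\kappa$, $N$, $D$ and $T_N/T_0$. Constants $c,C>0$, including those implicit in $\asymp$, depend only on $(\alpha,\bar C)$ and may change between occurrences. They do not otherwise depend on $J$, $\Omega$, $\mathcal W$ or the predictand. We assume $T_0\ge C$ and $D\ge1/T_0$.

## 3 Uncertainty Quantification

Let $\mathsf H(r)$ be the logarithm of the largest cardinality of a subset of $\mathcal W\cap\mathcal B(w,r)$ with pairwise distances at least $r/100$, maximized over $w\in\mathcal W$. The *critical radius* is
$$\rho=\rho(T_0),\qquad\text{where}\quad\rho(n)=\sup\{r>0:\mathsf H(r)\ge nr\}.\tag{3.1}$$

The intuition is as follows. A weight error of size $r$ adds a random walk with steps $\sigma r$ to the residuals, and it takes about $1/r$ periods to tell this walk from noise. The sample therefore contains about $T_0r$ independent checks, which must suffice to discriminate among $e^{\mathsf H(r)}$ candidates.

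### 3.1 In-Sample Error

We estimate each $w^{[i]}$ in stages, using fresh periods $t\le T_0/2$ at each stage. Let $r_j=2^jr_0$, and start from any point of $\mathcal W$ at the smallest $j\ge0$ with $r_j\ge D$.

At stage $j\ge1$, take $B_j$ blocks of $2m_j$ consecutive periods. A block *flags* a candidate $b$ if the averages of $Y_{it}-X_t'b$ over its two halves differ by more than $\sigma s_jr_j/8$, where $s_j^2=(2m_j^2+1)/(3m_j)$. Move to the least flagged point of an $\epsilon r_j$-net of the part of $\mathcal W$ within $r_j$ of the current point, and decrease $j$ by one.

Call the output $\widetilde w^{[i]}$. Section S.3 specifies $\epsilon$, $r_0\asymp\rho$, $m_j\asymp1/r_j$ and $B_j$.

Let $R_{it}=Y_{it}(\infty)-X_t'\widetilde w^{[i]}$ and $m=\lceil\alpha/(10N\rho)\rceil$. Our prediction corrects the level using the last $m$ residuals:
$$\widehat\mu=\sum_{i,t}c_{it}X_t'\widetilde w^{[i]}+\sum_i\frac{a_i}{m}\sum_{t=T_i-m}^{T_i-1}R_{it}.\tag{3.2}$$

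### 3.2 Algorithmic Implementation

Set $\lambda_{it}=-a_i/m$ for $T_i-m\le t<T_i$, $\lambda_{it}=c_{it}$ for $T_i\le t<T_i+L$, and $\lambda_{it}=0$ otherwise. Then $\widehat\tau-\tau=\sum_{i,t}\lambda_{it}R_{it}$. We calibrate this contrast by split conformal prediction (Vovk, Gammerman and Shafer, 2005).

**Algorithm 1.**

1. Compute $\widetilde w^{[i]}$ from the periods $t\le T_0/2$, and $\widehat\tau$ from (3.2).
2. Let $\mathcal S=\bigcup_i\{T_i-m,\dots,T_i+L-1\}$. Cut $(T_0/2,T_0-m]$ into as many blocks of $|\mathcal S|$ consecutive periods as possible, say $B$.
3. Let $\pi_b$ be the increasing bijection from $\mathcal S$ onto block $b$, and compute $E_b=\sum_{i,t}\lambda_{it}R_{i,\pi_b(t)}$.
4. Report $\mathcal I=[\widehat\tau-\widehat q,\widehat\tau+\widehat q]$, where $\widehat q$ is the $\lceil(1-\alpha)(B+1)\rceil$-th smallest $|E_b|$.

### 3.3 Theoretical Justification

The following corollary of the results in Section 4 covers the constraint used in the application of CFPT. Define
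$$\psi=\begin{cases}J/T_0,&J\le T_0^{2/3},\\[2pt] \min\big\{1,\ \{\log(eJ/T_0^{2/3})/T_0\}^{1/3}\big\},&J>T_0^{2/3}.\end{cases}$$

**Corollary 1.** *Let $\mathcal W=\{w\ge0:\|w\|_1=1,\|w\|_2\le Q\}$ with $\max(\sqrt{2/J},1/T_0)\le Q\le1$.*

*(i) If $\Omega=\sigma^2I$, then $\rho\asymp\min(Q,\psi)$, and the minimax value of $\mathbb E(\widehat\mu-\mu)^2$ is of order $\sigma^2(\rho+h\rho^2)$.*

*(ii) In the Gaussian submodel, for any $\Omega$ with $\max_j\Omega_{jj}\le\sigma^2$, the SC prediction has in-sample mean squared error at most $C\sigma^2(\psi+h\psi^2)$.*

**Example TAUS** (continued). Take the simplex ($Q=1$) and $\Omega=\sigma^2I$. Averaging over $L$ periods reduces the out-of-sample variance to $\sigma^2/L$, but the in-sample error has order $\sigma^2(\psi+L\psi^2)$. For $L\asymp T_0$, this tends to zero if and only if $J=o(\sqrt{T_0})$.

## 4 Theoretical Foundations

Let
$$\Delta_{\mathtt{in}}^2=\sigma^2(\rho+h\rho^2),\qquad\Delta_{\mathtt{out}}^2=\sigma^2\sum_{i,t}c_{it}^2.$$

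**Theorem 1 (Minimax error and length).** *Let suprema be over all laws satisfying Assumption 1 with given $(\mathcal W,\Omega,\sigma,\kappa)$.*

*(i) We have $\inf_{\widehat\mu}\sup\mathbb E(\widehat\mu-\mu)^2\asymp\Delta_{\mathtt{in}}^2$, and (3.2) attains this order.*

*(ii) Every interval with $\inf\mathbb P(\tau\in\mathcal I)\ge1-\alpha$ satisfies $\sup\mathbb E|\mathcal I|\ge c(\Delta_{\mathtt{in}}+\Delta_{\mathtt{out}})$.*

*(iii) If $L\le\alpha T_0/(10N)$, then Algorithm 1 satisfies $\inf\mathbb P(\tau\in\mathcal I)\ge1-\alpha$ and $\sup\mathbb E|\mathcal I|\le C(\Delta_{\mathtt{in}}+\Delta_{\mathtt{out}})$.*

*Both lower bounds hold already in the Gaussian submodel.*

The SC weights $\widehat w^{[i]}$ minimize $\sum_{t<T_i}(Y_{it}-X_t'b)^2$ over $b\in\mathcal W$, with ties broken by least Euclidean norm. The SC prediction is $\widehat\mu_{\mathtt{SC}}=\sum_{i,t}c_{it}X_t'\widehat w^{[i]}$. For $\zeta\sim\mathsf N(0,\Omega/\sigma^2)$, define
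$$\mathcal G_w(r)=\mathbb E\sup\{\zeta'\delta:\delta\in\mathcal W-w,\ \|\delta\|\le r\}.$$
Let $\bar\rho(w)$ be the smallest $r\in[1/T_0,1]$ with $\mathcal G_w(r)^2\le T_0r^3$, or $1$ if there is none.

**Theorem 2 (Synthetic control).** *In the Gaussian submodel, with $\bar\rho=\max_i\bar\rho(w^{[i]})$,*
$$\mathbb E\|\widehat w^{[i]}-w^{[i]}\|^2\le C\bar\rho^2,\qquad\mathbb E(\widehat\mu_{\mathtt{SC}}-\mu)^2\le C\sigma^2(\bar\rho+h\bar\rho^2).$$

Thus SC obeys (3.1) with the entropy replaced by $\mathcal G_w(r)^2/r^2$. It needs no level correction and no knowledge of $\Omega$ or $\sigma$.

**Theorem 3 (Exact constants).** *Consider the Gaussian submodel with $N=1$, $\Omega=\sigma^2I$, $\mathcal W$ the simplex, and $h$ bounded. Suppose $J/T_0^{2/3}\to\infty$ and $\log J=o(T_0)$, and let $\rho_0=\{\log(J/T_0^{2/3})/T_0\}^{1/3}$. Then*
$$\text{(i)}\quad\inf_{\widehat\mu}\sup_w\mathbb E(\widehat\mu-\mu)^2\sim(9/4)^{1/3}\sigma^2\rho_0,\qquad\text{(ii)}\quad\sup_w\mathbb E(\widehat\mu_{\mathtt{SC}}-\mu)^2\sim4^{1/3}\sigma^2\rho_0.$$

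### 4.1 Discussion of the Conditions

- **Coverage.** Theorem 1(iii) gives unconditional coverage, whereas CFPT condition on the donors. Conditional coverage implies unconditional coverage, so our lower bound also applies to conditional intervals.
- **Computation.** The weights $\widetilde w^{[i]}$ use $(\Omega,\sigma,\kappa)$ and a search over nets. The coverage proof, however, works for any weights computed from $t\le T_0/2$, including SC weights.
- **Scope.** As in CFPT, the number of treated units is fixed, and we do not track how the constants depend on it. Theorems 2 and 3 are proved only for Gaussian data.

## 5 Conclusion

With cointegrated donors, the attainable precision of SC predictions and prediction intervals is governed by one entropy equation. The equation shows that the fast rates of fixed-dimensional cointegration theory do not survive large donor pools, and that long horizons are especially costly. On the simplex, the canonical SC weights attain the optimal rate and miss the optimal constant by the factor $(16/9)^{1/3}$.

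## Supplemental Appendix

We set $\sigma=1$ throughout.

### S.1 Preliminaries

**Lemma 1.** *The function $\mathsf H$ is nonincreasing, and $\mathsf H(r)\ge\log101$ for $r\le D$. For $n\ge T_0$, we have $1/n\le\rho(n)\le100D$ and $\rho(n)\ge\rho T_0/n$. Moreover, $\mathsf H(r)\ge n\rho(n)$ for $r<\rho(n)$, and $\mathsf H(r)\le n\rho(n)$ for $r>\rho(n)$.*

*Proof.* Shrinking a packing towards the center of its ball keeps it in $\mathcal W$, which gives monotonicity. A segment of length $r\le D$ contains 101 points spaced by $r/100$, while $\mathsf H(r)=0$ for $r>100D$. If $\mathsf H(r)\ge T_0r$, then $\mathsf H(rT_0/n)\ge n(rT_0/n)$. The last two claims follow from monotonicity and (3.1). ∎

In the Gaussian submodel, fix a treated unit, let $n=T_i-1$, and stack its pre-treatment data as $Y=Xw+u$. Let $\Gamma=(\min(s,t))_{s,t\le n}$. Its inverse is tridiagonal, with diagonal $(2,\dots,2,1)$ and off-diagonal entries $-1$. With $\vartheta_k=(2k-1)\pi/(2n+1)$, the eigenvalues of $\Gamma$ are $\gamma_k=1/\{4\sin^2(\vartheta_k/2)\}$, and its eigenvectors are $\phi_k(t)=2\sin(t\vartheta_k)/\sqrt{2n+1}$. Hence
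$$\frac{n^2}{10k^2}\le\gamma_k\le\frac{3n^2}{k^2},\qquad\phi_k(n)^2=\frac{4\cos^2(\vartheta_k/2)}{2n+1}=\frac{4-1/\gamma_k}{2n+1}.\tag{S.1}$$

We can write $X=\sum_k\sqrt{\gamma_k}\,\phi_kz_k'$ with $z_k$ i.i.d. $\mathsf N(0,\Omega)$. Let $Z$ have rows $z_k'$, and let $\tilde u_k=\phi_k'u$.

Call a random vector $\delta$ *sign-invariant* if its joint law with $(z_k,\tilde u_k)_{k\le n}$ is unchanged when any of these pairs are negated. Such negations preserve both the law of the pairs and the function
$$b\mapsto\|Y-Xb\|_2^2=\sum_k\{\tilde u_k+\sqrt{\gamma_k}\,z_k'(w-b)\}^2.$$
So the errors of the SC weights, of a posterior mean, and of a posterior draw are all sign-invariant.

**Lemma 2.** *If $\delta$ is bounded and sign-invariant, then*
$$\mathbb E(X_n'\delta)^2=\frac{\mathbb E\big[4\|X\delta\|_2^2-\|Z\delta\|_2^2\big]}{2n+1},$$
*and the quantity in brackets is nonnegative.*

*Proof.* In $X_n'\delta=\sum_k\phi_k(n)\sqrt{\gamma_k}\,z_k'\delta$, we may multiply the terms by independent random signs without changing the law. The cross terms therefore vanish. Now use (S.1). ∎

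Let $p_r$ be the density of $\mathsf N(0,I+r^2\Gamma)$, and let $\Lambda(r)=\frac12\log\det(I+r^2\Gamma)$.

**Lemma 3.**

*(a) With $x=\operatorname{arsinh}(r/2)$, we have $e^{2\Lambda(r)}=\cosh((2n+1)x)/\cosh x$. In particular, $nx-1\le\Lambda(r)\le nr/2$.*

*(b) For non-random $d$ with $\|d\|\le r$, $\mathbb E\log\{p_0(u)/p_r(u+Xd)\}\le\Lambda(r)$. Hence the mutual information $I(w;Y|X)$ is at most $nr/2$ for any prior on a ball of radius $r$.*

*(c) For $\iota(d)=\log\{p_0(u)/p_{\|d\|}(u+Xd)\}$ and $t\in[0,1]$, we have $\mathbb Ee^{-t\iota(d)}\le e^{-t(1-t)\Lambda(\|d\|)}$.*

*Proof.* (a) Since $\det\Gamma=1$, the determinant equals $d_n=\det(\Gamma^{-1}+r^2I)$. It satisfies $d_n=2\cosh(2x)d_{n-1}-d_{n-2}$ with $d_0=1$ and $d_1=1+r^2$, as does the stated ratio.

(b) The log ratio is $\Lambda(r)+\frac12\sum_k(\xi_k^2-\tilde u_k^2)$, where $\xi_k=(\tilde u_k+\sqrt{\gamma_k}z_k'd)/\sqrt{1+r^2\gamma_k}$ has variance at most one. Mutual information is at most the average Kullback–Leibler divergence to any fixed conditional density. We take $p_r(Y-Xw_*)$, with $w_*$ the center of the ball.

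(c) For $r=\|d\|$, the term $\frac12(\xi_k^2-\tilde u_k^2)$ is $\sqrt{\pi_k}$ times a product of two independent standard normals, where $\pi_k=r^2\gamma_k/(1+r^2\gamma_k)$. Its Laplace transform is $(1-t^2\pi_k)^{-1/2}\le(1-\pi_k)^{-t^2/2}$. Multiply over $k$. ∎

We also use three published results.

- **Gordon (1988).** Let $Z_k$ be the first $k$ rows of $Z$, and let $\mathcal D\subset\mathcal B(0,r)$ have width $G=\mathbb E\sup_{\mathcal D}\zeta'\delta$. Then $\mathbb E\sup_{\mathcal D}\|Z_k\delta\|_2\le r\sqrt k+G$. If $\mathcal D$ lies on the sphere of radius $r$, then $\mathbb E\inf_{\mathcal D}\|Z_k\delta\|_2\ge r\sqrt{k/2}-G$.
- **Guo, Shamai and Verdú (2005).** Let $S$ be square integrable and independent of the standard Gaussian vector $u$. Then $I(S;\sqrt xS+u)=\frac12\int_0^x\mathrm{mmse}(y)\,dy$, where $\mathrm{mmse}(y)=\mathbb E\|S-\mathbb E[S|\sqrt yS+u]\|_2^2$ is nonincreasing.
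- **Thrampoulidis, Oymak and Hassibi (2015).** Let $Z,\zeta,g$ be independent with standard Gaussian entries, let $\chi$ be convex and continuous, and let $\delta$ and $a$ range over compact convex sets. Put
$$\Phi=\max_\delta\min_a\{a'Z\delta+\chi(a)\},\qquad\Phi^\circ=\max_\delta\min_a\{\|a\|_2\zeta'\delta+\|\delta\|_2g'a+\chi(a)\}.$$
Then $\mathbb P(|\Phi-x|>y)\le2\mathbb P(|\Phi^\circ-x|\ge y)$ for all $x$ and $y>0$.

### S.2 Proof of Theorem 1: Lower Bounds

Choose $i$ maximizing $a_i^2\rho+h_i\rho^2$, so that this quantity is at least $c\Delta_{\mathtt{in}}^2$. Work in the Gaussian submodel, with the other units' weights fixed and all treated outcomes equal to zero.

Let $n=T_i-1$ and $r=c_0\rho(n)$, where $c_0\le1/100$ is a constant small enough that $r\le\min(D,1/4000)$. By Lemma 1, some ball of radius $r$ contains $M=\lceil\max(101,e^{10nr})\rceil$ points of $\mathcal W$ separated by $r/100$. Draw $w=w^{[i]}$ uniformly from them. Its posterior depends only on $(X,Y)$. Draw $w^\circ$ from this posterior, and put $\delta=w-w^\circ$.

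By Lemma 3(b) and Fano's inequality,
$$\mathbb P(\delta=0)\le\frac{nr/2+\log2}{\log M}\le0.21.$$

Let $k_0=\lceil100\log M\rceil$. Then $k_0\le501+1000nr\le\min\{n/2,Cn\rho(n)\}$. Since $\mathbb P(\chi^2_{k_0}\le k_0/2)\le e^{-k_0/16}$, a union bound over the $M^2$ possible differences gives
$$\sum_{k\le k_0}(z_k'\delta)^2\ge k_0\|\delta\|^2/2$$
with probability at least $0.99$. By (S.1), with probability at least $0.78$ we therefore have $\|\delta\|\ge r/100\ge c\rho$ and
$$\sum_k\phi_k(n)^2\gamma_k(z_k'\delta)^2\ge\frac{2}{2n+1}\cdot\frac{n^2}{10k_0^2}\cdot\frac{k_0\|\delta\|^2}{2}\ge c\rho.\tag{S.2}$$

Let $\mu^\circ$ be $\mu$ with $w^\circ$ in place of $w$. Then
$$\mu-\mu^\circ=a_iX_n'\delta+\sum_{s>n}C_{is}v_s'\delta.$$
Insert independent signs in $X_n'\delta$ as in Lemma 2, and condition on $(\delta,Z)$. The result is a sum of independent Rademacher and Gaussian terms, so its kurtosis is at most 3. On the event above, its variance $V$ is at least $c(a_i^2\rho+h_i\rho^2)$.

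By the Paley–Zygmund inequality, its square exceeds $V/100$ with conditional probability at least $0.99^2/3$. Hence $\mathbb P(|\mu-\mu^\circ|\ge c\Delta_{\mathtt{in}})\ge0.25$. The Bayes risk equals $\frac12\mathbb E(\mu-\mu^\circ)^2$, which proves the lower bound in (i).

For (ii), note that $\tau=-\mu-U$, where $U\sim\mathsf N(0,\Delta_{\mathtt{out}}^2)$ is independent of $w$ and the data. Let $\tau^\circ=-\mu^\circ-U^\circ$, with $U^\circ$ an independent copy of $U$. The same argument gives
$$\mathbb P\{|\tau-\tau^\circ|\ge c(\Delta_{\mathtt{in}}+\Delta_{\mathtt{out}})\}\ge0.25.$$
The variables $\tau$ and $\tau^\circ$ have the same joint law with the data, so $\mathcal I$ contains both with probability at least $1-2\alpha\ge0.8$. Thus $|\mathcal I|\ge c(\Delta_{\mathtt{in}}+\Delta_{\mathtt{out}})$ with probability at least $0.05$. ∎

### S.3 Proof of Theorem 1: Upper Bounds

**Step 1: One block.** Drop the indices $i$ and $j$, and let $p=1/(8\kappa)$. The difference between the half-block averages of $Y_t-X_t'b$ is $\xi+\eta$. Here $\eta$ comes from $u$ and has variance at most $2/m$. The term $\xi$ is a weighted sum of the variables $v_t'(w-b)$ within the block, with $\mathbb E\xi^2=s^2\|w-b\|^2$ and $\mathbb E\xi^4\le\kappa(\mathbb E\xi^2)^2$.

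Take $m=\lceil C_1/r\rceil$. For large $C_1$, Chebyshev's inequality gives
$$\mathbb P(|\eta|>sr/16)\le768/(mr)^2\le p/2.$$
Fix $\epsilon=100^{-\nu}$, with the integer $\nu$ chosen so that $256\epsilon^2\le p/2$.

If $\|w-b\|\le\epsilon r$, then $\mathbb P(|\xi|>sr/16)\le p/2$, so $b$ is flagged with probability at most $p$. If $\|w-b\|>r/2$, the Paley–Zygmund inequality gives $\mathbb P(|\xi|>sr/4)\ge4p$, so $b$ is flagged with probability at least $3p$.

**Step 2: The weights.** Let $r_0=C_3\rho$ with $C_3\ge1/\epsilon$. Iterating maximal separated sets $\nu$ times gives the net at stage $j$. It lies in $\mathcal W$, within $2r_j$ of the current point, and its log-cardinality is at most $\nu\mathsf H(\epsilon r_j)\le\nu T_0\rho$.

Take $B_j=\lceil C_2(T_0\rho+j)\rceil$. Suppose the current point is within $r_j$ of $w$. The blocks are independent of each other and of earlier stages. By Hoeffding's inequality, the new point is within $r_{j-1}$ of $w$ except with probability
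$$\exp(\nu T_0\rho-2p^2B_j)\le8^{-j},$$
for large $C_2$.

If the first failure occurs at stage $j$, the final error is at most $r_j+\sum_{l\le j}2r_l\le5r_j$. Hence
$$\mathbb E\|\widetilde w-w\|^2\le r_0^2+\sum_{j\ge1}25r_j^28^{-j}=26r_0^2.$$

Since $r_j\le2D$ and $T_0\rho\ge1$, the number of periods used is $\sum_j2m_jB_j\le CT_0\rho/r_0$, with $C$ free of $C_3$. This is at most $T_0/2$ for large $C_3$.

**Step 3: The prediction.** Now let $m$ be as in (3.2), and put $\delta^{[i]}=\widetilde w^{[i]}-w^{[i]}$. Since $\sum_t\lambda_{it}=0$,
$$\widehat\tau-\tau=\sum_i\sum_{s=T_i-m}^{T_i+L-1}\Big\{\lambda_{is}u_{is}-\Big(\sum_{t\ge s}\lambda_{it}\Big)v_s'\delta^{[i]}\Big\}.\tag{S.3}$$
These innovations are independent of the $\delta^{[i]}$. Removing $U$ and using $m\asymp1/\rho$, we obtain
$$\mathbb E(\widehat\mu-\mu)^2\le2N\sum_i\big\{a_i^2/m+(ma_i^2+h_i)\,\mathbb E\|\delta^{[i]}\|^2\big\}\le C\Delta_{\mathtt{in}}^2.$$

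**Step 4: The interval.** Each $\pi_b$ acts on each unit's window as a translation. So $E_b$ is the function (S.3) applied to the innovations of block $b$. Given the periods $t\le T_0/2$, the variables $\widehat\tau-\tau,E_1,\dots,E_B$ are therefore i.i.d. Also $|\mathcal S|\le\alpha T_0/5+N$, so $B\ge1/\alpha$. Coverage follows from exchangeability of the ranks.

At least $\lfloor\alpha(B+1)\rfloor\ge\alpha B/2$ of the $|E_b|$ are no smaller than $\widehat q$. Hence
$$\mathbb E\widehat q^{\,2}\le(2/\alpha)\,\mathbb E(\widehat\tau-\tau)^2\le C(\Delta_{\mathtt{in}}^2+\Delta_{\mathtt{out}}^2).\qquad∎$$

### S.4 Proof of Theorem 2

Fix a unit, and let $\delta=\widehat w-w$, $\theta=X\delta$ and $\bar\rho=\bar\rho(w)$. Optimality over a convex set gives $\|\theta\|_2^2\le u'\theta$. In particular $\|\theta\|_2\le\|u\|_2$, and always $\|\delta\|\le D$.

Take an integer $k\in[100n\bar\rho,n]$ and set $r=k/(100n)$. Since $\mathcal G_w(r)/r$ is nonincreasing, $\mathcal G_w(r)\le r\sqrt k/10$. Let
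$$S^2=\sum_{l>k}\gamma_l\tilde u_l^2,\qquad S\zeta=\sum_{l>k}\sqrt{\gamma_l}\,\tilde u_lz_l,$$
where $\zeta\sim\mathsf N(0,\Omega)$. With probability at least $1-Ce^{-ck}$, the following hold for all $d\in\mathcal W-w$:

1. $\sum_{l\le k}\tilde u_l^2\le4k$ and $S^2\le Cn^2/k$.
2. $\zeta'd\le\sqrt k\max(r,\|d\|)$.
3. $\|Z_kd\|_2\ge\sqrt k\|d\|/2$ whenever $\|d\|\ge r$.

The first follows from chi-square tail bounds and (S.1). The other two follow at radius $r$ from Gaussian concentration and Gordon's bound, and extend to larger $\|d\|$ by convexity.

On this event, item 3 and (S.1) give $n\max(r,\|\delta\|)\le k+C\sqrt k\|\theta\|_2$. Splitting $u'\theta$ at frequency $k$, we get
$$\|\theta\|_2^2\le2\sqrt k\|\theta\|_2+S\zeta'\delta\le Ck+C\sqrt k\|\theta\|_2.$$
Therefore
$$\mathbb P\big(\|\theta\|_2^2>Ck\ \text{ or }\ \|\delta\|>Ck/n\big)\le Ce^{-ck},\qquad100n\bar\rho\le k\le n.\tag{S.4}$$

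Integrate this bound, using $\|\theta\|_2\le\|u\|_2$ and $\|\delta\|\le D$ on the exceptional event for $k=n$. This gives $\mathbb E\|\theta\|_2^4\le C(n\bar\rho)^2$ and $\mathbb E\|\delta\|^2\le C\bar\rho^2$. If $\bar\rho>1/100$, the crude bounds give the same conclusions.

The unit's contribution to $\widehat\mu_{\mathtt{SC}}-\mu$ has second moment $a_i^2\mathbb E(X_n'\delta)^2+h_i\mathbb E\|\delta\|^2$. By Lemma 2, $\mathbb E(X_n'\delta)^2\le2\mathbb E\|\theta\|_2^2/n\le C\bar\rho$. Summing over units completes the proof, which did not use the lower bound on $D$. ∎

### S.5 Proof of Corollary 1

Let $n=T_0$.

**Part (ii).** We always have $\mathcal G_w(r)\le r\sqrt J$, which gives $\bar\rho(w)\le\psi$ for $J\le n^{2/3}$.

For larger $J$ we use Maurey's sampling argument. Take $r\le1$, $s=\lceil r^{-2}\rceil$, and $b$ in the simplex with $\|b-w\|\le r$. Let $\tilde b$ be the average of $s$ independent vertices drawn with probabilities $b$. Then $\mathbb E\tilde b=b$ and $\mathbb E\|\tilde b-w\|^2\le2r^2$. Hence
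$$\zeta'(b-w)\le\sqrt2\,r\max_{\tilde b\ne w}\frac{|\zeta'(\tilde b-w)|}{\|\tilde b-w\|}.$$
The maximum is over at most $\{e(1+J/s)\}^s$ points, so $\mathcal G_w(r)^2\le C\log(e+eJr^2)$. Taking $r$ to be a large multiple of $\psi$ gives $\bar\rho(w)\le C\psi$. Now apply Theorem 2.

**Part (i).** Sudakov's inequality gives $\mathsf H(r)\le C\sup_w\mathcal G_w(r)^2/r^2$. With the preceding bounds and $\rho\le100D\le200Q$, this yields $\rho\le C\min(Q,\psi)$.

For the converse we may assume $J\ge16$, because $\rho\ge1/n$. Let $r=\min(Q,\psi)$ and $s=\lceil\min(J,\psi^{-2})/16\rceil\le J/8$. By the Varshamov–Gilbert bound, there are at least $\exp\{cs\log(eJ/s)\}\ge e^{cn\psi}$ sets $A$ of $s$ donors whose pairwise symmetric differences have at least $s/2$ elements.

With $\lambda=r\sqrt{s/2}\le1$, the points $(1-\lambda)\mathbf 1/J+\lambda\mathbf 1_A/s$ belong to $\mathcal W$ and have pairwise distances in $[r/2,r]$. So $\mathsf H(cr)\ge\mathsf H(r)\ge cnr$, and $\rho\ge cr$. Now apply Theorem 1. ∎

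### S.6 Proof of Theorem 3(i)

Let $n=T_0$, $s_0=\rho_0^{-2}$, $\ell=\log(J/s_0)$, $K=n\rho_0$ and $\rho_*=(9/4)^{1/3}\rho_0$. Then $s_0,\ell\to\infty$, $K\sim s_0\ell$ and $\log n=o(K)$. By Lemma 3(a), $\Lambda(r)=nr/2+o(K)$ uniformly over $r\le C\rho_0$.

Write $w_A$ for the restriction of $w$ to $A$. For any prior, the Bayes risk is $\mathbb E(X_n'\delta)^2+h\mathbb E\|\delta\|^2$, where $\delta=w-\mathbb E[w|X,Y]$. The second term is $O(\rho_0^2)$ by Theorem 2 and Section S.5.

**Step 1: An extremal problem.** We claim that, for $w$ in the simplex and $\beta>0$,
$$y:=\min_A\{\|w_{A^c}\|+\beta|A|\}\le(9\beta/8)^{1/3}.\tag{S.5}$$
For $t>0$,
$$\sum_j\min(w_j^2,t^2)=\min_A\{t^2|A|+\|w_{A^c}\|^2\}\ge\min_{0\le z\le y}\{t^2(y-z)/\beta+z^2\}.$$
The right side equals $t^2y/\beta-t^4/(4\beta^2)$ for $t^2\le2\beta y$, and $y^2$ otherwise. Integrate against $dt/(2t^2)$ over $(0,\infty)$. The left side gives $\sum_jw_j=1$, and the right side gives $\{8y^3/(9\beta)\}^{1/2}$. This proves (S.5).

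**Step 2: Total information.** Let $q=\lceil s_0\sqrt\ell\rceil=o(K)$. Consider nonnegative vectors $b$ with entries in $\mathbb Z/q$ and sum at most one. At most $\binom Jk2^q\le e^{k\ell+s_0+q}$ of them have $k$ nonzero entries, and $k\le q$. So there is a probability mass function $\pi$ on pairs $(b,r)$, with $r\in\{1/n,2/n,\dots,1\}$, such that
$$-\log\pi(b,r)\le\ell\|b\|_0+o(K).$$

Given $w$ and $A$, round $w_A$ down to the grid to obtain $b$. Then $\|w-b\|\le\|w_{A^c}\|+q^{-1/2}$. Round $\|w-b\|$ up to obtain $r$. By Lemma 3(b), the expected divergence from the law of $Y$ given $(X,w)$ to the mixture $\sum_{b,r}\pi(b,r)p_r(Y-Xb)$ is at most
$$\ell|A|+n\|w_{A^c}\|/2+o(K).$$
Applying (S.5) with $\beta=2\ell/n$ gives, uniformly over priors,
$$I(w;Y|X)\le n\rho_*/2+o(K).\tag{S.6}$$

**Step 3: The upper bound.** Fix a finitely supported prior, and write $\operatorname{ent}$ for differential entropy. The sequence $(v_t,\Delta Y_t)_{t\ge2}$, with $\Delta Y_t=Y_t-Y_{t-1}$, is stationary. So $\operatorname{ent}(\Delta Y_t|\Delta Y_{2:t-1},v_{2:t})$ is nonincreasing in $t$, and it is unchanged by conditioning on future $v$'s. The covariance matrix of $\Delta u_{2:n}$ has determinant $n$. By the chain rule,
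$$\operatorname{ent}(Y_n|Y_{1:n-1},X)\le\frac{\operatorname{ent}(\Delta Y_{2:n}|v_{2:n})}{n-1}\le\frac12\log(2\pi e)+\frac{I(w;Y|X)+\frac12\log n}{n-1}.$$

The left side minus $\frac12\log(2\pi e)$ equals $I(X_n'w;Y_n|Y_{1:n-1},X)$. By the Guo–Shamai–Verdú identity, this is at least $\frac12\mathbb E(X_n'\delta)^2$. With (S.6), every such Bayes risk is at most $\rho_*+o(\rho_0)$.

It suffices to consider predictions lying between $\min_w\mu$ and $\max_w\mu$. These correspond to $[0,1]$-valued functions of the data, a convex and weak-star compact set on which the risk is convex and lower semicontinuous. By the minimax theorem of Fan (1953), the minimax risk equals the supremum of these Bayes risks.

**Step 4: A least favorable prior.** Fix $\eta\in(0,1)$, and set
$$\beta=2(1-\eta)\ell/n,\qquad s=\lfloor(1-\eta)\rho_*/\beta\rfloor\asymp s_0,\qquad y=s\beta\sim(1-\eta)\rho_*.$$
Form $s$ disjoint groups of $M=\lfloor(J-1)/s\rfloor$ donors, leaving out donor $J$. Then $\log M\sim\ell$.

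Independently across groups, give weight $\beta\sqrt{2j-1}$ to one uniformly chosen donor of group $j$. These weights sum to $(1+o(1))\{8y^3/(9\beta)\}^{1/2}$, which tends to $1-\eta$. Put the remaining weight on donor $J$.

For a set $A$ of groups, let $w_{A^c}$ now denote the weights in the other groups. Then $\|w_{A^c}\|\ge\beta(s-|A|)$, and this norm equals $y$ for $A=\emptyset$.

Let $I(\lambda)=I(w;\lambda Xw+u|X)$. By Lemma 3(b), $I(1)\le ny/2$. For $\lambda=1+\eta$, write
$$I(\lambda)=-\mathbb E\log\mathbb E_{w^\circ}\frac{p_0(u+\lambda X(w-w^\circ))}{p_0(u)},$$
where $w^\circ$ is an independent draw from the prior. It agrees with $w$ on exactly the groups in $A$ with probability at most $M^{-|A|}$. In that case, averaging the ratio over the columns of $X$ not used by $w$ gives $e^{-\iota(\lambda w_{A^c})}$.

Apply Jensen's inequality to these columns. Then use $(\sum x_A)^t\le\sum x_A^t$ with $t=\ell^{-1/2}$, Jensen's inequality again, and Lemma 3(c):
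$$I(\lambda)\ge-\frac1t\log\sum_AM^{-t|A|}\,\mathbb Ee^{-t\iota(\lambda w_{A^c})}\ge\min_A\big\{|A|\log M+(1-t)\Lambda(\lambda\|w_{A^c}\|)\big\}-\frac{s\log2}{t}.$$
Eventually $\log M\ge(1-\eta^2)\ell=n\lambda\beta/2$. Hence $I(\lambda)\ge n\lambda y/2-o(K)$.

The Guo–Shamai–Verdú identity now gives
$$\mathbb E\|X\delta\|_2^2\ge\frac{2\{I(\lambda)-I(1)\}}{\lambda^2-1}\ge\frac{ny}{2+\eta}-o(K).$$
Also $\mathbb E\|Z\delta\|_2^2\le ny^2$, because the posterior mean estimates $Zw$ at least as well as the known weight on donor $J$ does. By Lemma 2, the Bayes risk is at least $2y/(2+\eta)-o(\rho_0)$. Let $\eta\downarrow0$. ∎

### S.7 Proof of Theorem 3(ii)

Keep $n,s_0,\ell,K$ as above. Let $w=w_n$ be any sequence in the simplex, and let $\widehat\delta=\widehat w-w$. By Section S.4, the risk is $\mathbb E(X_n'\widehat\delta)^2+O(\rho_0^2)$, and $\|X\widehat\delta\|_2^2/K$ is uniformly integrable. By (S.4), for a large constant $C_1\ge2$, with probability tending to one $\widehat\delta$ lies in
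$$\mathcal D=(\mathcal W-w)\cap\mathcal B(0,C_1\rho_0).$$

**Step 1: Widths.** The positive and negative parts of $\delta\in\mathcal W-w$ have equal mass, and $\delta^-\le w$. So
$$\zeta'\delta\le\sqrt{2\ell}\,\|\delta^-\|_1+\|(\zeta-\sqrt{2\ell})_+\|_2\|\delta\|+\sum_jw_j|\zeta_j|.$$
Since $\mathbb E\|(\zeta-\sqrt{2\ell})_+\|_2^2\le Je^{-\ell}=s_0$, we get
$$\mathcal G_w(x\rho_0)\le\sqrt{2\ell}\,\min\{1,x\rho_0\|w\|_0^{1/2}\}+x+1.\tag{S.7}$$

Passing to a subsequence, we may assume $\mathcal G_w(x\rho_0)/\sqrt{2\ell}\to\omega(x)$ for all $x>0$. The limit is concave, nondecreasing and at most one. Put $\omega(0)=\omega(0+)$.

If $\omega\equiv0$, Theorem 2 shows that the risk is $o(\rho_0)$. So assume $\omega(x)>0$ for $x>0$. By Gaussian concentration, the supremum defining $\mathcal G_w(x\rho_0)$ is within $O_{\mathbb P}(\rho_0)$ of its mean.

**Step 2: The limit problem.** Work in the basis $(\phi_k)$, so that $\Gamma$ is diagonal. For $\beta$ near one, define
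$$\Phi(\beta)=\max_{\delta\in\mathcal D}\{2u'X\delta-\beta\|X\delta\|_2^2\}=\max_{\delta\in\mathcal D}\min_a\{2a'\Gamma^{1/2}Z\delta+\|\tilde u-a\|_2^2/\beta\}.$$
Apply the comparison theorem conditionally on $\tilde u$, with $a$ in a ball whose radius tends to infinity. The auxiliary value is $\max_{\mathcal D}f(\|\delta\|,\zeta'\delta)$, where
$$f(r,G)=\min_a\{2G\|\Gamma^{1/2}a\|_2+2rg'\Gamma^{1/2}a+\|\tilde u-a\|_2^2/\beta\}.$$
This function is concave in $(r,G)$ and nondecreasing in $G$.

For $G>0$, use $2Gz=\inf_{t>0}\{\beta G^2/t^2+t^2z^2/\beta\}$ and minimize over $a$:
$$f(r,G)=\inf_{t>0}\bigg\{\frac{\beta G^2}{t^2}+\frac1\beta\sum_k\Big[\tilde u_k^2-\frac{(\tilde u_k-\beta r\sqrt{\gamma_k}\,g_k)^2}{1+t^2\gamma_k}\Big]\bigg\}.$$
The expression in braces is convex in $t^{-2}$, being a partial minimum of a jointly convex function.

Put $r=x\rho_0$, $G=\omega\sqrt{2\ell}$ and $t=\beta y\rho_0$, with $x$, $\omega>0$ and $y>0$ fixed. Lemma 3(a) gives
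$$\sum_k\frac{\gamma_k}{1+t^2\gamma_k}=\frac{\Lambda'(t)}{t}\sim\frac{n}{2t}.$$
So the sum in $f$ has mean $(t^2-\beta^2r^2)n/(2t)+o(K)$ and variance $O(K)$. By convexity in $t^{-2}$, the infima converge too:
$$\frac{f(x\rho_0,\omega\sqrt{2\ell})}{K}\to_{\mathbb P}F_\beta(x,\omega):=\inf_{y>0}\Big\{\frac{2\omega^2}{\beta y^2}+\frac{y^2-x^2}{2y}\Big\}.$$
By concavity of $f$, the limit is concave and the convergence is uniform on compact subsets of $\mathbb R\times(0,\infty)$.

We deduce that
$$\Phi(\beta)/K\to_{\mathbb P}\Psi(\beta):=\max_{0\le x\le C_1}F_\beta(x,\omega(x)).$$
To bound the auxiliary value from above, use uniform convergence for $\|\delta\|\ge x_1\rho_0$. Smaller $\delta$ contribute at most $F_\beta(0,\omega(x_1))$ in the limit, which tends to $F_\beta(0,\omega(0))$ as $x_1\downarrow0$.

To bound it from below, take the maximizer of $\zeta'\delta$ over $\|\delta\|\le x\rho_0$, and note that $F_\beta$ is nonincreasing in $x\ge0$. The point $x=0$ follows by continuity if $\omega(0)>0$, and by taking $\delta=0$ otherwise.

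Finally, when $\widehat\delta\in\mathcal D$,
$$\Phi(\beta)\ge\Phi(1)+(1-\beta)\|X\widehat\delta\|_2^2.\tag{S.8}$$

**Step 3: The upper bound.** For $\omega>0$, the minimizer $y_\beta$ in $F_\beta(x,\omega)$ is unique. The first-order condition and the envelope theorem give
$$y_\beta^3+x^2y_\beta=\frac{8\omega^2}{\beta},\qquad\frac{d}{ds}F_\beta(sx,s\omega)\Big|_{s=1}=\frac{y_\beta^2-x^2}{2y_\beta}.\tag{S.9}$$

Let $\beta<1$, let $x$ attain $\Psi(\beta)$, and put $\omega=\omega(x)$. If $\omega=0$, then $\Psi(\beta)=0\le\Psi(1)$. Otherwise, $\omega(sx)\ge s\omega$ for $s\le1$, so the derivative in (S.9) is nonnegative. Thus $x\le y_\beta$ and $y_\beta^3\ge4\omega^2$. Equation (S.9) also gives $y_1\ge\beta y_\beta$. Evaluating the objective of $F_\beta$ at $y_1$, we get
$$\frac{\Psi(\beta)-\Psi(1)}{1-\beta}\le\frac{2\omega^2}{\beta y_1^2}\le\frac{(4\omega^2)^{1/3}}{2\beta^3}\le\frac{4^{1/3}}{2\beta^3}.$$

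Letting $\beta\uparrow1$ in (S.8) gives $\|X\widehat\delta\|_2^2\le4^{1/3}K/2+o_{\mathbb P}(K)$. By uniform integrability and Lemma 2, the risk is at most $4^{1/3}\rho_0+o(\rho_0)$.

**Step 4: The lower bound.** Fix $x_0\in(0,4^{1/3})$, and let $w$ put equal weights on $\lfloor s_0/x_0^2\rfloor$ donors. We claim that $\omega(x)=\min(1,x/x_0)$.

The upper bound is (S.7). For the converse, split the unused donors into $\lceil s_0\ell\rceil$ groups of size $e^{(1-o(1))\ell}$. Take a fraction $z<\min(1,x/x_0)$ of every weight, and spread it equally over the donors that have the largest $\zeta_j$ in their group. The resulting $\delta$ has $\|\delta\|\sim zx_0\rho_0$ and $\mathbb E\zeta'\delta\sim z\sqrt{2\ell}$. This proves the claim.

At $(x,\omega)=(x_0,1)$, equation (S.9) gives $y_\beta>x_0$ for $\beta$ near one. By concavity along the ray $(sx_0,s)$ and monotonicity in $x$, we have $\Psi(\beta)=F_\beta(x_0,1)$. Hence $\Psi'(1)=-2/y_1^2$.

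Using (S.8) on both sides of $\beta=1$ gives $\|X\widehat\delta\|_2^2/K\to_{\mathbb P}2/y_1^2$. By Gordon's bound,
$$\sup_{\mathcal D}\|Z\delta\|_2^2=O_{\mathbb P}(n\rho_0^2+\ell)=o_{\mathbb P}(K).$$
Lemma 2 and Fatou's lemma show that the risk is at least $(4/y_1^2-o(1))\rho_0$. As $x_0\uparrow4^{1/3}$, we have $y_1\to4^{1/3}$, and so $4/y_1^2\to4^{1/3}$. ∎
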